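\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{The exact convergence region of the explicit golden ratio algorithm
for equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The explicit golden ratio algorithm of Hieu, Strodiot and Muu solves pseudomonotone
equilibrium problems of Lipschitz type with one proximal step per iteration and no
linesearch. It involves an averaging parameter $\varphi$ and a stepsize factor $\mu$,
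and they proved its convergence for $\varphi=(1+\sqrt5)/2$ and $\mu<\varphi/2$.
We show that it converges on all solvable problems of this class if and only if
$2\mu<\varphi(3-\varphi)$ and $2\mu(\varphi-1)^2\le\varphi(3-\varphi)$.
At the golden ratio the bound on $\mu$ rises from $0.809\ldots$ to
$\sqrt5/2=1.118\ldots$, and for $\mu=\sqrt5/2$ the iterates can cycle on a regular
pentagon. In the whole interior of the region we also obtain an $R$-linear rate under a
local error bound and, after adding one term to the stepsize rule, convergence for a
class of bifunctions that need not be of Lipschitz type.
\end{abstract}

\section{Introduction}\label{intro}
The subject of this paper is the range of validity of a proximal method for the
equilibrium problem (EP) of Blum, Muu and Oettli \cite{BO,MO}. This model contains
convex minimization, variational inequalities and Nash games as special cases. A standard
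way to solve it is the extragradient method \cite{FA,QMN}, which needs two convex
subproblems per iteration, together with either a linesearch or the Lipschitz-type
constants of the bifunction.

Malitsky's golden ratio algorithm \cite{Mal} needs only one subproblem, centered at a
running average of the iterates. For a monotone variational inequality with an
$L$-Lipschitz operator, it converges when the averaging parameter $\varphi$ is the golden
ratio and the stepsize satisfies $\lambda L\le\varphi/2$. Vinh \cite{Vinh} carried the
method over to equilibrium problems. Hieu, Strodiot and Muu \cite{HSM} then introduced
the explicit golden ratio algorithm (EGRA), in which the stepsize is computed from three
values of the bifunction and a factor $\mu$. For $\varphi=(1+\sqrt5)/2$ and
$\mu<\varphi/2$ they proved convergence under pseudomonotonicity \cite[Theorem 1]{HSM},
and an $R$-linear rate under strong pseudomonotonicity \cite[Theorem 2]{HSM}. A version
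with non-monotone stepsizes is studied in \cite{YLY}.

Larger parameters are known to be admissible for monotone variational inequalities and
constant stepsizes. Alacaoglu, B\"ohm and Malitsky \cite{ABM} treated $\varphi=2$ with
$\lambda L<1$, and Chang, Li and Yang \cite{CLY} extended this to mixed variational
inequalities. Recently Soe, Tam and Vetrivel \cite[Theorem 2.3]{STV} proved convergence for
\begin{equation}\label{stv}
\lambda L<\frac{\varphi(2\varphi+2-\varphi^2)}{2(\varphi+1)}\quad(1<\varphi\le1+\sqrt2),
\qquad
\lambda L<\frac{\varphi(3-\varphi)}{2(\varphi-1)^2}\quad(1+\sqrt2<\varphi<3),
\end{equation}
and showed that no constant stepsize works when $\varphi\ge3$. At the golden ratio the
bound \eqref{stv} is still $\varphi/2$. The papers \cite{Mal,ABM,CLY,STV} also contain
adaptive rules for locally Lipschitz operators. Those rules use differences of operator
values, which a general bifunction does not provide, and we do not study them.

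In this paper we determine all pairs $(\varphi,\mu)$ for which the convergence theorem of
\cite{HSM} is true. For $1<\varphi<3$ put
\begin{equation}\label{mustar}
\mu^*=\mu^*(\varphi)=\frac{\varphi(3-\varphi)}{2\max\{1,(\varphi-1)^2\}}.
\end{equation}
The theorem holds if $1<\varphi\le2$ and $\mu<\mu^*$, or if $2<\varphi<3$ and
$\mu\le\mu^*$. For every other pair it fails, already for a monotone variational
inequality. Thus the threshold at the golden ratio is $\sqrt5/2$, and the largest
threshold is $9/8$, at $\varphi=3/2$. As a special case, the constant-stepsize method
converges for $\lambda L<\mu^*$. This bound exceeds \eqref{stv} for all
$\varphi<1+\sqrt2$, equals it for larger $\varphi$, and agrees with \cite{ABM,CLY} at
$\varphi=2$.

The gain for $\varphi<2$ comes from testing the optimality condition of the subproblem at
one more point, the current iterate. This leads to an energy that is not positive
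definite, so the boundedness of the iterates needs its own argument. The counterexample
for $\varphi\le2$ is a plane rotation. For $\varphi>2$ we superpose many slow rotations,
weighted by the coefficients of the Fej\'er kernel.

Section~\ref{pre} fixes the terminology and recalls two tools. Section~\ref{main} states
the algorithm and proves the convergence results. Section~\ref{example} constructs the
non-convergent orbits which show that the region cannot be enlarged.

\section{Preliminaries}\label{pre}
Throughout, $C\subset\R^m$ is nonempty, closed and convex, and $f:C\times C\to\R$
vanishes on the diagonal. We consider the problem
\[
\text{find } p\in C \text{ with } f(p,y)\ge0 \text{ for every } y\in C, \tag{EP}
\]
and write $\Omega$ for its solution set. The bifunction $f$ is called
\begin{itemize}
\item[(a)] \emph{monotone} if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;
\item[(b)] \emph{pseudomonotone} if $f(x,y)\ge0$ implies $f(y,x)\le0$;
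\item[(c)] \emph{strongly pseudomonotone} with modulus $\gamma>0$ if $f(x,y)\ge0$ implies
$f(y,x)\le-\gamma\|x-y\|^2$.
\end{itemize}
Put $\Delta(x,y,z)=f(x,z)-f(x,y)-f(y,z)$. Then $f$ is of \emph{Lipschitz type} if, for
some $c_1,c_2>0$,
\[
\Delta(x,y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2\qquad(x,y,z\in C).
\]
A variational inequality corresponds to $f(x,y)=\ip{F(x)}{y-x}$. In that case
\begin{equation}\label{vi}
\Delta(x,y,z)=\ip{F(x)-F(y)}{z-y},
\end{equation}
so one can take $c_1=c_2=L/2$ when $F$ is $L$-Lipschitz.

For a convex lower semicontinuous $g:C\to\R$ and $\lambda>0$, the point
$\prox_{\lambda g}(z)$ is the minimizer of $\lambda g+\frac12\|\cdot-z\|^2$ over $C$.
The first lemma is standard, see \cite{BC}.

\begin{lemma}\label{lprox}
The map $\prox_{\lambda g}$ is nonexpansive. A point $x\in C$ equals
$\prox_{\lambda g}(z)$ if and only if $\ip{x-z}{x-y}\le\lambda(g(y)-g(x))$ for all
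$y\in C$.
\end{lemma}

Kirszbraun's theorem \cite{Kir} states that a Lipschitz map from a subset of $\R^m$ into
$\R^m$ extends to $\R^m$ with the same constant. We use the following familiar consequence.

\begin{lemma}\label{lext}
Let $x_i,F_i\in\R^m$, $1\le i\le N$, satisfy $\ip{F_i-F_j}{x_i-x_j}>0$ for $i\ne j$. Then
there is a strongly monotone Lipschitz operator $F:\R^m\to\R^m$ with $F(x_i)=F_i$ for all $i$.
\end{lemma}
\begin{proof}
For small $t>0$ the map $x_i\mapsto x_i-tF_i$ has a Lipschitz constant $q<1$. Extend it to
a $q$-Lipschitz map $T$ on $\R^m$, and take $F=(I-T)/t$. This operator is Lipschitz, and
strongly monotone with modulus $(1-q)/t$.
\end{proof}

\section{Explicit Golden Ratio Algorithm with Free Parameters}\label{main}
We write $[t]_+=\max\{t,0\}$, and a quotient with denominator zero is read as $+\infty$.

\medskip\hrule
\begin{algorithm}[EGRA with free parameters]\label{alg}\mbox{}\\
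\textbf{Initialization:} Fix $\varphi>1$, $\mu>0$, $\eta\ge0$, and $\xi_n\ge0$ with
$\sum_n\xi_n<\infty$. Take $\bar x_{-1}\in\R^m$, $x_{-1},x_0\in C$ and $\lambda_0>0$.\\
\textbf{Iterative steps:} For $n=0,1,\ldots$ compute
\[
\bar x_n=\frac{(\varphi-1)x_n+\bar x_{n-1}}{\varphi},\qquad
x_{n+1}=\prox_{\lambda_nf(x_n,\cdot)}(\bar x_n),\qquad
\Delta_n=\Delta(x_{n-1},x_n,x_{n+1}),
\]
\begin{equation}\label{rule}
\lambda_{n+1}=\min\left\{\lambda_n+\xi_n,\
\frac{\mu\left(\|x_n-x_{n-1}\|^2+\|x_{n+1}-x_n\|^2\right)+\eta\|x_{n+1}-\bar x_n\|^2}
{2[\Delta_n]_+}\right\}.
\end{equation}
\end{algorithm}
\hrule\medskip

\begin{remark}
With $\varphi=(1+\sqrt5)/2$, $\eta=0$ and $\xi_n=0$, this is the iteration of
\cite[Algorithm 1]{HSM}. The increments $\xi_n$, which let the stepsize grow, are a known
device \cite{LY}. The parameter $\eta$ is needed only in Section~\ref{nonlip}.
\end{remark}

\subsection{The convergence region of EGRA}
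We use the following assumptions.
\begin{itemize}
\item[(A1)] $\Omega\neq\emptyset$, and $f(x,p)\le0$ for all $x\in C$ and $p\in\Omega$;
\item[(A2)] $f$ is of Lipschitz type;
\item[(A3)] $f(\cdot,y)$ is upper semicontinuous on $C$ for every $y\in C$;
\item[(A4)] $f(x,\cdot)$ is convex and lower semicontinuous on $C$ for every $x\in C$.
\end{itemize}
Every solvable pseudomonotone problem satisfies (A1). So these conditions follow from those
of \cite{HSM}, where solvability is assumed tacitly.

\begin{remark}\label{rstep}
If $\Delta_n>0$, then $x_{n-1},x_n,x_{n+1}$ are not all equal. Hence all stepsizes are
positive. Their total increase is at most $\sum\xi_n$, so their total variation is finite.
Thus $\{\lambda_n\}$ converges, and
\[
\varepsilon_n:=|\lambda_n-\lambda_{n-1}|+|\lambda_{n+1}-\lambda_n|
\quad\text{satisfies}\quad\sum_{n\ge1}\varepsilon_n<\infty .
\]
Under (A2) the quotient in \eqref{rule} is at least $\mu/(2\max\{c_1,c_2\})$, and therefore
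$\lambda_n\ge\underline\lambda:=\min\{\lambda_0,\mu/(2\max\{c_1,c_2\})\}>0$.
\end{remark}

Our main result is the following.

\begin{theorem}\label{th1}
Let $\varphi>1$, $\mu>0$ and $\eta=0$.
\begin{itemize}
\item[\rm(i)] Suppose that
\begin{equation}\label{region}
2\mu<\varphi(3-\varphi)\qquad\text{and}\qquad2\mu(\varphi-1)^2\le\varphi(3-\varphi).
\end{equation}
Then, under {\rm(A1)--(A4)} and for all starting data, the iterates $x_n$ of
Algorithm~\ref{alg} converge to a point of $\Omega$.
\item[\rm(ii)] Suppose that \eqref{region} fails. Then there are a variational inequality
satisfying {\rm(A1)--(A4)}, with a monotone Lipschitz operator on a polyhedral cone, and
starting data for which the iterates of Algorithm~\ref{alg} with $\xi_n=0$ do not
converge. If $\varphi\le2$, one can take $C=\R^2$ and a linear operator.
\end{itemize}
\end{theorem}

Condition \eqref{region} says that either $1<\varphi\le2$ and $\mu<\mu^*$, or
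$2<\varphi<3$ and $\mu\le\mu^*$. Part (ii) is proved in Section~\ref{example}. For part (i)
we need two lemmas, in which $1<\varphi<3$ and $\eta\ge0$. Put
\[
h=\varphi-1\in(0,2),\qquad \nu=\frac{\mu^*}{\varphi}=\frac{2-h}{2\max\{1,h^2\}},\qquad
\tau=\min\{1,h^2\},\qquad \chi=\varphi[1-2\nu]_+ .
\]
Note that $\chi>0$ exactly when $h>1$. For a given $p\in\Omega$ we abbreviate
\begin{gather*}
u_n=x_n-\bar x_n,\qquad s_n=x_{n+1}-x_n,\qquad a_n=-f(x_n,x_{n+1}),\\
U_n=\|u_n\|^2,\qquad S_n=\|s_n\|^2,\qquad r_n=\sqrt{S_{n-1}+S_n},\qquad
Z_n=\|\bar x_n-p\|^2 .
\end{gather*}
The definition of $\bar x_n$ gives, for $n\ge0$,
\begin{equation}\label{lin}
\bar x_n-\bar x_{n-1}=hu_n,\qquad x_{n+1}-\bar x_n=\varphi u_{n+1}=u_n+s_n .
\end{equation}
Expanding $\|\varphi u_{n+1}-u_n\|^2$ we get
\begin{equation}\label{sid}
S_n=h\varphi U_{n+1}-hU_n+\varphi\|u_{n+1}-u_n\|^2 .
\end{equation}
For $n\ge1$ define the energy
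\[
E_n=\begin{cases}
h(Z_n-U_n)+\nu S_{n-1}&\text{if }h\le1,\\[2pt]
h^{-1}\big(Z_n-(2-h^2)U_n\big)+\nu S_{n-1}&\text{if }h>1,
\end{cases}
\]
and the error terms, which do not depend on $p$,
\[
\rho_n=2\varepsilon_n\big(|a_n|+[\Delta_n]_+\big),\qquad
e_n=\varphi^{-1}\big(\rho_n+\eta\varphi^2U_{n+1}-(\mu^*-\mu)r_n^2\big).
\]
Up to scaling and the weight of $S_{n-1}$, this energy appears in \cite{ABM,CLY} for
$\varphi=2$ and in \cite{STV} for $\varphi\ge1+\sqrt2$. For $\varphi<1+\sqrt2$ it contains a
negative term. The second inequality of the next lemma compensates for this.

\begin{lemma}\label{lenergy}
Assume {\rm(A1)} and {\rm(A4)}. For every $p\in\Omega$ and $n\ge1$,
\begin{gather}
E_{n+1}+\chi\|u_{n+1}-u_n\|^2\le E_n+e_n,\label{E1}\\
\Big(1-\frac\tau3\Big)Z_{n+1}\le(1-\tau)Z_n+\frac\tau3Z_{n-1}+h(E_n+e_n).\label{E2}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: two basic inequalities.} By Lemma~\ref{lprox} and \eqref{lin}, for $n\ge0$,
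\begin{equation}\label{opt}
\varphi\ip{u_{n+1}}{x_{n+1}-y}\le\lambda_n\big(f(x_n,y)+a_n\big)\qquad(y\in C).
\end{equation}
Let $n\ge1$, and use \eqref{opt} at the index $n-1$ with $y=x_{n+1}$. Since
$f(x_{n-1},x_{n+1})+a_{n-1}=\Delta_n-a_n$, we find
\begin{equation}\label{aup}
\lambda_{n-1}a_n\le\varphi\ip{u_n}{s_n}+\lambda_{n-1}[\Delta_n]_+ .
\end{equation}
Rule \eqref{rule} gives $2\lambda_{n+1}[\Delta_n]_+\le\mu r_n^2+\eta\varphi^2U_{n+1}$.
Both $\lambda_n$ and $\lambda_{n+1}$ are within $\varepsilon_n$ of $\lambda_{n-1}$, so
\eqref{aup} yields
\[
2\lambda_na_n\le2\varphi\ip{u_n}{s_n}+\mu r_n^2+\eta\varphi^2U_{n+1}+\rho_n
=\varphi\big(2\ip{u_n}{s_n}+\nu r_n^2+e_n\big).
\]
We have $f(x_n,y)\le0$ both for $y=p$ and for $y=x_n$. Hence \eqref{opt} implies
\begin{equation}\label{key}
2\ip{u_{n+1}}{x_{n+1}-y}-2\ip{u_n}{s_n}\le\nu r_n^2+e_n\qquad\text{for }y\in\{p,x_n\}.
\end{equation}
From \eqref{lin} we obtain the identities
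\begin{gather*}
2\ip{u_{n+1}}{x_{n+1}-p}=h^{-1}(Z_{n+1}-Z_n)+(\varphi+1)U_{n+1},\\
2\ip{u_n}{s_n}=\varphi^2U_{n+1}-U_n-S_n,\qquad
2\varphi\ip{u_{n+1}}{s_n}=\varphi^2U_{n+1}-U_n+S_n .
\end{gather*}
With them, the two cases of \eqref{key} become
\begin{align}
\frac{Z_{n+1}-Z_n}{h}+(1-h\varphi)U_{n+1}+U_n+S_n&\le\nu(S_{n-1}+S_n)+e_n,\label{I}\\
-h\varphi U_{n+1}+\frac h\varphi U_n+\Big(1+\frac1\varphi\Big)S_n&\le\nu(S_{n-1}+S_n)+e_n.
\label{II}
\end{align}

\emph{Step 2: proof of \eqref{E1}.} Let $h\le1$. Multiply \eqref{I} by $h^2$ and \eqref{II}
by $1-h^2=(1-h)\varphi\ge0$, and add. The result is
\[
h(Z_{n+1}-Z_n)-hU_{n+1}+hU_n+(2-h)S_n\le\nu(S_{n-1}+S_n)+e_n .
\]
As $2-h=2\nu$ and $\chi=0$, this is \eqref{E1}.

Let $h>1$. On the left of \eqref{I} write $S_n=2\nu S_n+(1-2\nu)S_n$, and insert
\eqref{sid} in the second summand. The coefficient of $U_{n+1}$ becomes
$1-2\nu h\varphi=-(2-h^2)/h$, that of $U_n$ becomes $1-(1-2\nu)h=(2-h^2)/h$, and that of
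$\|u_{n+1}-u_n\|^2$ is $\chi$. This is again \eqref{E1}.

\emph{Step 3: proof of \eqref{E2}.} By \eqref{lin},
\[
(h+2)u_{n+1}=s_n+h^{-1}(\bar x_{n+1}-p)-h^{-1}(\bar x_{n-1}-p).
\]
The Cauchy--Schwarz inequality therefore shows that, for $t>0$ and $b\in\R$,
\begin{equation}\label{cs}
b\Big(\frac1t+\frac6{h^2}\Big)\le(h+2)^2\quad\Longrightarrow\quad
bU_{n+1}\le tS_n+\frac{Z_{n+1}+Z_{n-1}}3 .
\end{equation}
The premise is trivial when $b\le0$.

Let $h\le1$, and take $b=(h\varphi-1)/h$ and $t=1/2$. If $b>0$, then $h^2+h>1$, so $h>3/5$
and $(2-h)^2<2$. Moreover $h^2-b=(1-h)^2(1+h)/h\ge0$. Thus
\[
b(2+6/h^2)\le2h^2+6=(h+2)^2+(2-h)^2-2\le(h+2)^2,
\]
and \eqref{cs} applies. Since $1-\nu=h/2$, inequality \eqref{I} reads
\[
\frac{Z_{n+1}-Z_n}{h}-h\big(bU_{n+1}-tS_n\big)\le\nu S_{n-1}-U_n+e_n .
\]
The right side is at most $E_n+e_n-hZ_n$. Inserting \eqref{cs} and multiplying by $h$ gives
\eqref{E2}.

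Let $h>1$, and take $b=2-h^2$ and $t=h\nu=(2-h)/(2h)$. Then $b\le2-h\le1$, so
$b(1/t+6/h^2)\le2h+6\le(h+2)^2$. By \eqref{E1} and \eqref{cs},
\[
h(E_n+e_n)\ge hE_{n+1}=Z_{n+1}-bU_{n+1}+tS_n\ge\tfrac23Z_{n+1}-\tfrac13Z_{n-1},
\]
which is \eqref{E2} with $\tau=1$.
\end{proof}

The idea of proving boundedness by induction, when the energy has no sign, is due to
\cite{ABM} in the case $\varphi=2$.

\begin{lemma}\label{lreg}
Assume {\rm(A1)} and {\rm(A4)}, and put $\sigma=\mu^*-\mu-\eta\varphi^2/h^2$. Suppose that
either $\sigma>0$, or else $\varphi>2$, $\mu=\mu^*$ and $\eta=0$. Suppose also that, for
some constant $K$,
\begin{equation}\label{G}
|a_n|+[\Delta_n]_+\le K\Big(1+\max_{-1\le k\le n+1}\|\bar x_k\|^2\Big)\qquad(n\ge1).
\end{equation}
Then $u_n\to0$, $s_n\to0$, and $\|x_n-p\|$ has a finite limit for every $p\in\Omega$. If
$\sigma>0$, then in addition $\sum_n(U_n+r_n^2)<\infty$.
\end{lemma}

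\begin{proof}
Fix $p\in\Omega$. By \eqref{sid}, $S_k\ge h^2U_{k+1}+h(U_{k+1}-U_k)$. So for $1\le j\le n$,
\begin{equation}\label{usum}
h^2\sum_{k=j}^nU_{k+1}\le hU_j+\sum_{k=j}^nr_k^2,
\end{equation}
and consequently
\begin{equation}\label{esum}
\varphi\sum_{k=j}^ne_k\le\frac{\eta\varphi^2}{h}U_j+\sum_{k=j}^n\rho_k
-\sigma\sum_{k=j}^nr_k^2 .
\end{equation}

We first show that $M_n:=\max_{-1\le k\le n}Z_k$ is bounded. By \eqref{G}, there is $K'$
with $\rho_k\le K'\varepsilon_k(1+M_{k+1})$. Choose $j\ge1$ such that
$K'\sum_{k\ge j}\varepsilon_k\le\tau/6$. For $n\ge j$, inequality \eqref{E1} gives
$E_n+e_n\le E_j+\sum_{k=j}^ne_k$. As $\sigma\ge0$ and $h<\varphi$, it follows from
\eqref{esum} that
\[
h(E_n+e_n)\le B+\frac\tau6M_{n+1}\qquad(n\ge j),
\]
where $B$ does not depend on $n$. If $n\ge j$ and $M_{n+1}>M_n$, then $Z_{n+1}=M_{n+1}$,
and \eqref{E2} yields $\frac\tau3M_{n+1}\le B+\frac\tau6M_{n+1}$. By induction,
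$M_n\le\max\{M_j,6B/\tau\}$ for all $n$.

In view of \eqref{lin}, the sequences $\{\bar x_n\}$, $\{x_n\}$ and $\{E_n\}$ are therefore
bounded. Also $\sum\rho_n<\infty$. Summing \eqref{E1} and using \eqref{esum}, we get
\[
\sum_{n\ge1}\Big(\frac\sigma\varphi r_n^2+\chi\|u_{n+1}-u_n\|^2\Big)<\infty .
\]
If $\sigma>0$, this and \eqref{usum} give $\sum(U_n+r_n^2)<\infty$. In the other case
$\chi>0$, so $u_{n+1}-u_n\to0$. For each fixed integer $\ell\ge1$ we then have
\[
\bar x_{n+\ell}-\bar x_n=h\sum_{i=1}^{\ell}u_{n+i}=h\ell u_n+o(1)\qquad(n\to\infty).
\]
Hence $\limsup_n\|u_n\|\le2\sup_k\|\bar x_k\|/(h\ell)$, and $\ell$ is arbitrary. In both
cases $u_n\to0$, and so $s_n\to0$ by \eqref{lin}.

In both cases we also have $\sum[e_n]_+<\infty$. By \eqref{E1}, the bounded sequence
$E_n-\sum_{k=1}^{n-1}[e_k]_+$ is nonincreasing, so $\{E_n\}$ converges. Since $U_n\to0$ and
$S_n\to0$, the sequences $\{Z_n\}$ and $\{\|x_n-p\|\}$ converge as well.
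\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}\,{\rm(i)}]
Inequality \eqref{opt} with $y=x_n$ and inequality \eqref{aup} give
\[
\frac{\varphi}{\lambda_n}\ip{u_{n+1}}{s_n}\le a_n\le
\frac{\varphi}{\lambda_{n-1}}\ip{u_n}{s_n}+[\Delta_n]_+ .
\]
Here the stepsizes are at least $\underline\lambda$, we have $\varphi u_{n+1}=u_n+s_n$, and
$[\Delta_n]_+\le\max\{c_1,c_2\}r_n^2$. So there is $K_0$ with
\begin{equation}\label{quad}
|a_n|+[\Delta_n]_+\le K_0(U_n+r_n^2)\qquad(n\ge1).
\end{equation}
By \eqref{lin}, the vectors $u_n$, $s_{n-1}$ and $s_n$ are fixed linear combinations of
$\bar x_{n-2},\ldots,\bar x_{n+1}$. Thus \eqref{G} holds, and Lemma~\ref{lreg} applies
because of \eqref{region}. Next, \eqref{opt} and \eqref{aup} give, for all $y\in C$,
\begin{equation}\label{limit}
f(x_n,y)\ge\frac{\varphi}{\lambda_n}\ip{u_{n+1}}{x_{n+1}-y}
-\frac{\varphi}{\lambda_{n-1}}\ip{u_n}{s_n}-[\Delta_n]_+ .
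\end{equation}
The right side tends to $0$. The bounded sequence $\{x_n\}$ has a cluster point
$x^\dagger\in C$, and (A3) gives $f(x^\dagger,y)\ge0$. So $x^\dagger\in\Omega$. By
Lemma~\ref{lreg}, $\|x_n-x^\dagger\|$ has a limit, and this limit must be $0$.
\end{proof}

\begin{remark}\label{rconst}
If $\xi_n=0$ and $\mu=2\lambda_0\max\{c_1,c_2\}$, then the stepsize is constant by
Remark~\ref{rstep}. Hence the constant stepsize $\lambda$ is admissible whenever
$(\varphi,2\lambda\max\{c_1,c_2\})$ satisfies \eqref{region}. For a variational inequality
this includes all $\lambda L<\mu^*$. The first bound in \eqref{stv} equals
$\frac\varphi2\cdot\frac{3-h^2}{2+h}$. It is smaller than $\mu^*$ for $h<\sqrt2$, because
$3-h^2<4-h^2$ and $h^2(3-h^2)=4-h^2-(h^2-2)^2$.
\end{remark}

\subsection{The convergence rate of EGRA}
Recall that $x_n\to x^\dagger$ $R$-linearly if $\limsup_n\|x_n-x^\dagger\|^{1/n}<1$. We say
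that the \emph{local error bound} holds at $x^\dagger\in\Omega$ if, for some $\Gamma>0$ and
all $x\in C$ near $x^\dagger$,
\begin{equation}\label{eb}
\dist(x,\Omega)\le\Gamma\,\|x-\prox_{f(x,\cdot)}(x)\| .
\end{equation}
Conditions of this kind were used for golden ratio methods for variational inequalities in
\cite{Mal,STV}. They do not force the solution to be unique. The next result contains
\cite[Theorem 2]{HSM}.

\begin{theorem}\label{th2}
Assume {\rm(A1)--(A4)}, $\eta=0$, $1<\varphi<3$ and $0<\mu<\mu^*$. If the local error bound
holds at the limit $x^\dagger$ of $\{x_n\}$, then the convergence is $R$-linear. This is the
case, in particular, when $f$ is strongly pseudomonotone.
\end{theorem}

\begin{proof}
Put $W_n=U_n+r_n^2$ and $T_n=\sum_{k\ge n}W_k$, which is finite by Lemma~\ref{lreg}. The
constants $K_i$ below do not depend on $n$. By \eqref{opt} and Lemma~\ref{lprox},
\[
x_{n+1}=\prox_{f(x_n,\cdot)}\big(x_{n+1}-\varphi u_{n+1}/\lambda_n\big).
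\]
Since the proximal map is nonexpansive,
\[
\|x_n-\prox_{f(x_n,\cdot)}(x_n)\|\le2\|s_n\|+\|u_n+s_n\|/\underline\lambda .
\]
So \eqref{eb} gives $\dist(\bar x_n,\Omega)^2\le K_1W_n$ for all large $n$.

Fix such an $n$. The set $\Omega$ is closed by (A3), so it contains a point $p$ nearest to
$\bar x_n$. For this $p$ we have $E_n\le K_2W_n$. We also have $\lim_kE_k\ge0$, because
$U_k\to0$. Summing \eqref{E1} from $n$ to infinity and using \eqref{quad}, we obtain
\[
(\mu^*-\mu)\sum_{k\ge n}r_k^2\le\varphi K_2W_n+2K_0\Big(\sup_{k\ge n}\varepsilon_k\Big)T_n .
\]
Together with \eqref{usum}, this gives
$T_n\le K_3W_n+K_3(\sup_{k\ge n}\varepsilon_k)T_n$ for some $K_3\ge1$. As
$\varepsilon_k\to0$, for large $n$ we get $T_n\le2K_3W_n=2K_3(T_n-T_{n+1})$, that is,
\[
T_{n+1}\le\Big(1-\frac1{2K_3}\Big)T_n .
\]
The first claim follows, since $\|x_n-x^\dagger\|\le\sum_{k\ge n}\|s_k\|\le\sum_{k\ge n}\sqrt{T_k}$.

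Now let $f$ be strongly pseudomonotone with modulus $\gamma$. For $x\in C$ put
\[
y=\prox_{f(x,\cdot)}(x),\quad R=\|x-y\|,\quad D=\|y-x^\dagger\|,\quad
t=\min\Big\{1,\frac{\gamma}{2c_2}\Big\},\quad z=y+t(x^\dagger-y).
\]
By convexity, $f(y,z)\le tf(y,x^\dagger)\le-t\gamma D^2$. Lemma~\ref{lprox} and (A2) give
\[
-tRD\le\ip{y-x}{y-z}\le f(x,z)-f(x,y)\le f(y,z)+c_1R^2+c_2t^2D^2
\le c_1R^2-\tfrac12t\gamma D^2 .
\]
Hence $D$ is at most a fixed multiple of $R$. Since $\|x-x^\dagger\|\le R+D$, the bound
\eqref{eb} holds.
\end{proof}

\subsection{Convergence without the Lipschitz-type condition}\label{nonlip}
Lemmas \ref{lenergy} and \ref{lreg} do not use (A2). When $\eta>0$, this assumption can be
exchanged for the following two, with the same threshold $\mu^*$.
\begin{itemize}
\item[(B1)] There is $c>0$ with $|f(x,y)|\le c(1+\|x\|^2+\|y\|^2)$ for all $x,y\in C$;
\item[(B2)] $[\Delta(x,y,z)]_+=o(\|x-y\|+\|y-z\|)$ as $\|x-y\|+\|y-z\|\to0$, uniformly for
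$x,y,z$ in bounded subsets of $C$.
\end{itemize}
By \eqref{vi}, both hold for a variational inequality whose operator is continuous and
grows at most linearly. An example violating (A2) is
$F(x)=\operatorname{sign}(x)\sqrt{|x|}$ on $\R$. In the proof we look at iterations where
the stepsize drops, as Wang, Liu and Yang \cite{WLY} did for Tseng's method.

\begin{theorem}\label{th3}
Assume {\rm(A1)}, {\rm(A3)}, {\rm(A4)}, {\rm(B1)} and {\rm(B2)}. Let $1<\varphi<3$,
$0<\mu<\mu^*$ and $0<\eta<(\mu^*-\mu)(1-1/\varphi)^2$. Then the iterates of
Algorithm~\ref{alg} converge to a point of $\Omega$.
\end{theorem}

\begin{proof}
We have $\sigma>0$, and \eqref{G} follows from (B1) and \eqref{lin}. So Lemma~\ref{lreg}
applies. By (B2), $[\Delta_n]_+\le\beta_nr_n$ with $\beta_n\to0$. Inequality \eqref{limit}
was derived without (A2). It suffices to find an infinite set of indices along which its
right side tends to $0$ for every $y\in C$. Indeed, a cluster point of $\{x_n\}$ along this
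set then lies in $\Omega$ by (A3), and it is the limit of $\{x_n\}$ by Lemma~\ref{lreg}.

If $\lim\lambda_n>0$, take all indices. If $\lambda_n\to0$, take the infinitely many
$n\ge1$ with $\lambda_{n+1}<\min_{k\le n}\lambda_k$. For these, the minimum in \eqref{rule}
is attained by the quotient, so
\[
\mu r_n^2+\eta\varphi^2U_{n+1}=2\lambda_{n+1}[\Delta_n]_+\le2\lambda_{n+1}\beta_nr_n .
\]
It follows that $r_n\le2\beta_n\lambda_{n+1}/\mu$, and then that
$\eta\varphi^2U_{n+1}\le4\beta_n^2\lambda_{n+1}^2/\mu$. Hence $u_{n+1}/\lambda_n\to0$ and
$s_n/\lambda_{n-1}\to0$ along these indices, as required.
\end{proof}

\section{Illustrations of non-convergence}\label{example}
We now prove Theorem~\ref{th1}\,(ii) by two exact constructions. In both,
$f(x,y)=\ip{F(x)}{y-x}$, $\xi_n=0$ and $\lambda_0=1$. We define $x_n$ and $\bar x_n$ for all
integers $n$, with $\|s_n\|$ a positive constant, and we verify that
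\begin{equation}\label{check}
\varphi\bar x_n=hx_n+\bar x_{n-1},\qquad x_{n+1}=P_C\big(\bar x_n-F(x_n)\big),\qquad
\ip{F(x_{n-1})-F(x_n)}{s_n}\le\mu\|s_n\|^2 .
\end{equation}
Here $h=\varphi-1$, $s_n=x_{n+1}-x_n$, and $P_C$ is the projection onto $C$. By \eqref{vi},
the last inequality makes the quotient in \eqref{rule} at least $1$. So the algorithm,
started from $\bar x_{-1},x_{-1},x_0$, keeps $\lambda_n=1$ and reproduces $\{x_n\}$, which
does not converge.

Identify $\R^2$ with $\mathbb C$. For $\omega=e^{i\theta}$ put
\[
\delta=\delta(\theta)=\frac{\varphi(\omega-1)}{\varphi\omega-1},\qquad
Q=|\varphi\omega-1|^2=\varphi^2+1-2\varphi\cos\theta\ge h^2 .
\]
Since $1-\delta=h/(\varphi\omega-1)$, the sequences
\begin{equation}\label{wave}
x_n=\omega^n,\qquad\bar x_n=(1-\delta)\omega^{n+1}
\end{equation}
satisfy the first relation in \eqref{check}. From
$\delta=\varphi(\varphi+1-\omega-\varphi\bar\omega)/Q$ we get
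\begin{equation}\label{real}
\re\delta=\frac{\varphi(\varphi+1)(1-\cos\theta)}{Q},\qquad
\re(\omega\delta)=\frac{\varphi(1-\cos\theta)(2\cos\theta-h)}{Q}.
\end{equation}

\begin{example}[$1<\varphi<3$ and $2\mu\ge\varphi(3-\varphi)$]\label{ex1}
Choose $\theta\in(0,\pi/2)$ with $\cos\theta=h/2$. Then $Q=\varphi+1$, and \eqref{real} gives
\[
\re(\omega\delta)=0,\qquad\re\delta=\tfrac12\varphi(3-\varphi)\le\mu .
\]
Let $C=\mathbb C$ and $F(x)=-\omega\delta x$. This operator is linear, skew-symmetric and
invertible, so (A1)--(A4) hold with $\Omega=\{0\}$. For the sequences \eqref{wave} we have
$\bar x_n-F(x_n)=x_{n+1}$ and $F(x_{n-1})-F(x_n)=\delta s_n$. This proves \eqref{check}.
When $\varphi$ is the golden ratio, $\re\delta=\sqrt5/2$ and $\theta=2\pi/5$, so the
iterates run through the vertices of a regular pentagon.
\end{example}

Plane rotations are the usual test for methods of this kind, see for instance
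\cite[Example 2.5]{STV}. Example~\ref{ex1} leaves a gap when $\varphi>2$, which the next
example closes. Building a cycle from roots of unity and then interpolating is an approach
used by Goujaud, Taylor and Dieuleveut \cite{GTD} for the heavy-ball method.

\begin{example}[$\varphi>1$, $\mu>0$ and $2\mu(\varphi-1)^2>\varphi(3-\varphi)$]\label{ex2}
Put $b_0=[\varphi(3-\varphi)]_+/(2h^2)$, so that $0\le b_0<\mu$. Since
$2\cos\theta-h\le3-\varphi$ and $Q\ge h^2$, formula \eqref{real} gives
\begin{equation}\label{b0}
\re(\omega\delta)\le b_0|\omega-1|^2\qquad\text{for every }\theta .
\end{equation}

\emph{Step 1: a superposition of slow rotations.} Fix $\kappa\in(b_0,\mu)$ and an integer
$J\ge1$ with $b_0(1+1/J)<\kappa$. As $\delta(\theta)\to0$ when $\theta\to0$, there is an
integer $N\ge J+2$ such that $\delta_l:=\delta(2\pi l/N)$ satisfies
$\re\delta_l<\mu-\kappa$ for $1\le l\le J$. Put $\omega_l=e^{2\pi il/N}\ne1$ and
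$\alpha_l=\frac2J\big(1-\frac l{J+1}\big)>0$. Then $\sum_{l=1}^J\alpha_l=1$, and
\begin{equation}\label{fejer}
1+J\sum_{l=1}^J\alpha_l\cos lt=\frac1{J+1}\Big|\sum_{k=0}^Je^{ikt}\Big|^2\ge0\qquad(t\in\R).
\end{equation}
Define $N$-periodic sequences $y_n,g_n\in\mathbb C^J=\R^{2J}$ by their coordinates
\[
y_{n,l}=\frac{\sqrt{\alpha_l}}{|\omega_l-1|}\,\omega_l^n,\qquad
g_{n,l}=\delta_l\,y_{n+1,l}=\omega_l\delta_l\,y_{n,l}.
\]
Then $\|y_{n+1}-y_n\|=1$ and
\begin{equation}\label{y1}
\ip{g_n-g_{n-1}}{y_{n+1}-y_n}=\sum_l\alpha_l\re\delta_l<\mu-\kappa .
\end{equation}
By \eqref{b0} and \eqref{fejer}, for all $n$ and $j$,
\begin{equation}\label{y2}
\ip{g_n-g_j}{y_n-y_j}\le2b_0\sum_l\alpha_l\Big(1-\cos\frac{2\pi l(n-j)}N\Big)
\le2b_0\Big(1+\frac1J\Big)<2\kappa .
\end{equation}

\emph{Step 2: adding constraints.} Let $v_n$ be the standard basis vectors of $\R^N$,
indexed modulo $N$, and let $\bar v_n=\frac h\varphi\sum_{k\ge0}\varphi^{-k}v_{n-k}$. Then
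$\varphi\bar v_n=hv_n+\bar v_{n-1}$. For $\epsilon>0$ put
\[
C=\R^{2J}\times\R^N_+,\quad x_n=(y_n,\epsilon v_n),\quad
\bar x_n=(y_{n+1}-g_n,\epsilon\bar v_n),\quad d_n=x_{n+1}-\bar x_n .
\]
These sequences are $N$-periodic, and $\|s_n\|^2=1+2\epsilon^2$. The first relation in
\eqref{check} holds, because each of the first $J$ complex coordinates is a multiple of
\eqref{wave}. As $\epsilon\to0$, we have $x_n\to(y_n,0)$ and $d_n\to(g_n,0)$. By
periodicity, \eqref{y1} and \eqref{y2} are finitely many strict inequalities. So we can fix
$\epsilon>0$ such that, for all $n$ and $j$,
\begin{equation}\label{x12}
\ip{d_n-d_{n-1}}{s_n}<\mu-\kappa,\qquad\ip{d_n-d_j}{x_n-x_j}<2\kappa .
\end{equation}

\emph{Step 3: the operator.} Put $w_n=(0,\kappa v_n/\epsilon)$ and $F_n=w_n-d_n$. The
product $\ip{w_n}{x_j}$ equals $\kappa$ if $n\equiv j\pmod N$, and it is $0$ otherwise. For
$n\not\equiv j$, therefore,
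\[
\ip{F_n-F_j}{x_n-x_j}=2\kappa-\ip{d_n-d_j}{x_n-x_j}>0 .
\]
Lemma~\ref{lext} provides a strongly monotone Lipschitz operator $F$ with $F(x_n)=F_n$. The
variational inequality for $F$ on $C$ has a unique solution, because $P_C(I-tF)$ is a
contraction for small $t>0$. Thus (A1)--(A4) hold. The point
\[
\bar x_n-F(x_n)=x_{n+1}-w_n=\big(y_{n+1},\ \epsilon v_{n+1}-\kappa v_n/\epsilon\big)
\]
has projection $x_{n+1}$ onto $C$. Finally, $N\ge3$ and \eqref{x12} give
\[
\ip{F_{n-1}-F_n}{s_n}=\ip{d_n-d_{n-1}}{s_n}+\kappa<\mu\le\mu\|s_n\|^2 .
\]
So \eqref{check} holds, and the iterates have period $N$.
\end{example}

\begin{proof}[Proof of Theorem \ref{th1}\,{\rm(ii)}]
Suppose that \eqref{region} fails. If $\varphi\le2$, then $2\mu\ge\varphi(3-\varphi)$, and
Example~\ref{ex1} applies. If $\varphi>2$, then $2\mu(\varphi-1)^2>\varphi(3-\varphi)$, and
Example~\ref{ex2} applies.
\end{proof}

\begin{remark}
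The threshold $\mu^*$ cannot be raised in Theorems \ref{th2} and \ref{th3} either. Both
examples satisfy (B1) and (B2), and they remain valid for $\eta>0$, which only increases the
quotient in \eqref{rule}. The operator of Example~\ref{ex2} is strongly monotone. If
$2\mu>\varphi(3-\varphi)$, then a slightly larger $\theta$ in Example~\ref{ex1} keeps
$\re\delta\le\mu$ and makes $\re(\omega\delta)<0$, so that operator becomes strongly
monotone too.
\end{remark}

\section{Conclusions}
Condition \eqref{region} is necessary and sufficient for the explicit golden ratio
algorithm to converge on all problems satisfying (A1)--(A4). At the golden ratio it allows
a stepsize factor about $38\%$ larger than in \cite{HSM}, at the same cost per iteration.
For $\mu<\mu^*$ the convergence is $R$-linear under a local error bound, and one extra term
in the stepsize rule lets (B1) and (B2) replace the Lipschitz-type condition.

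The necessity statement concerns the rule \eqref{rule}, and we do not claim that the
constant-stepsize bound of Remark~\ref{rconst} is optimal. Also, the dimension in
Example~\ref{ex2} grows as $\mu$ decreases to $\mu^*$. For $2<\varphi<3$ the threshold in a
fixed dimension is therefore not determined here.

\end{document}
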